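# An Asymptotic Formula for the Error of Group Testing on Arbitrary Edge-Faulty Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge-faulty model of correlated group testing, the edges of a known $n$-node graph survive independently, and each surviving component is defective with probability $p\le 1/2$. We give an explicit formula for the least expected number of misclassified nodes that an adaptive strategy can achieve with $t\ge1$ tests on average. The formula holds on every graph, up to an additive error $\eta pn$ and a factor in $t$ that depends only on $\eta$. It involves only the distribution of each node's component size, evaluated at two scales. To the same precision, not knowing the surviving edges multiplies the optimal error by at most $2(1-p)$, and the star attains this factor.

The upper bound rests on a regularity theorem for percolation on arbitrary graphs. For every $k$, all but $\varepsilon n$ nodes can be split into $O_\varepsilon(k)$ fixed cells, in each of which essentially only one component of size at least $n/k$ appears. Both bounds use a new Hölder-type inequality for the events that given vertices are disconnected from one another.

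## 1 Introduction

Group testing identifies the defective members of a population through pooled tests, each of which reports whether its pool contains a defective [3]. When $n$ items are defective independently with probability $p\le1/2$, order $1+nh(p)$ adaptive tests suffice on average, where $h$ is the binary entropy in bits. Infections and network faults are rarely independent, however, and correlation can make far fewer tests sufficient.

The closest work to ours is by Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti [1]. Building on Arasli and Ulukus [4], they delete the edges of a graph at random and give all nodes of a surviving component the same state. Their lower bounds come mainly from counting components, and their upper bounds from testing one representative of each well-connected subgraph. They treat cycles, trees, grids and some regimes of the stochastic block model. They leave open the treatment of general graphs and the gap between the two kinds of bound.

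A later paper [2] considers exact recovery under arbitrary priors, and bounds the number of tests in terms of the entropy and the expected number of defectives. Other graph-based priors are studied in [5, 6, 7]. None of these works determines the error achievable with a given number of tests on a general edge-faulty graph.

In probability, the model is known as divide and color [8]. Our upper bound is related to the uniqueness of giant components, which has been studied under expansion [9] and transitivity [10]. We need a local form of uniqueness that holds at every scale and requires no assumption on the graph.

### 1.1 Our Model

Let $G=(V,E)$ be a finite graph with $n$ nodes. Each edge $e$ is realized, or *open*, independently with probability $r_e\in(0,1)$. The resulting graph is $G_r$, and $C_v$ is the component of $v$ in it. Each component is defective independently with probability $p\in(0,1/2]$, and $X_v\in\{0,1\}$ is the state of $v$. The model of [1] has $r_e=r$.

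A strategy knows $G$, $(r_e)$ and $p$, but not $G_r$. It may be adaptive and randomized, and it outputs an estimate $\hat X$. Define
$$\mathrm{Err}(t)=\inf\ \frac{1}{pn}\,\mathbb E\,\#\{v:\hat X_v\ne X_v\},$$
where the infimum is over strategies that use at most $t$ tests in expectation. We divide by $pn$ because declaring every node healthy makes $pn$ errors on average. An average error of $\epsilon n$ in [1] corresponds to $\mathrm{Err}=\epsilon/p$.

### 1.2 Contributions

For real $k\ge 1$ and $x>0$, let
$$\theta_v(k)=\mathbb P(|C_v|\ge n/k),\qquad \psi(x)=\Big(2(1-p)-\frac{1-2p}{x}\Big)_+,$$
with $\psi(0)$ defined by continuity. Put
$$D(t)=1-\frac1n\sum_{v\in V}\theta_v\Big(\frac{t}{h(p)}\Big)\,\psi\Big(\theta_v\Big(\frac tp\Big)\Big).$$
This function is nonincreasing and takes values in $[0,1]$.

**Theorem 1.1.** *For every $\eta>0$ there is $A=A(\eta)$ such that, for every edge-faulty graph, every $p\le1/2$ and every $t\ge1$,*
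$$\mathrm{Err}(t)\ge D(At)-\eta\qquad\text{and}\qquad \mathrm{Err}(At)\le D(t)+\eta .$$

The two scales correspond to two tasks. With $t$ tests one can find the defective components of size about $nh(p)/t$ or more. Once such a component is found, its extent can be traced at the finer resolution $np/t$.

**Corollary 1.2.**

*(a) For all integers $j\ge0$, with at most $O_\eta(1)$ exceptions, $|\mathrm{Err}(t)-D(t)|\le2\eta$ throughout $[2^j,2^{j+1}]$.*

*(b) If $G_r$ is revealed to the strategy, Theorem 1.1 holds with $D^*(t)=1-\frac1n\sum_v\theta_v(t/h(p))$ in place of $D$. Moreover, $D^*\le D\le 2(1-p)D^*$.*

*(c) On the star with fixed $r\in(1/2,1)$, as $pn\to\infty$,*
$$\mathrm{Err}(t)=o(1)+\begin{cases}2(1-p)(1-r),&1\ll t\ll pn,\\ 1-r,& pn\ll t\ll nh(p),\\ 0,& t\gg nh(p).\end{cases}$$

Compare the star with a clique on $\lfloor rn\rfloor$ nodes together with isolated nodes. With high probability, each has one component of size $(r+o(1))n$ and otherwise only singletons. For $p\le 1/4$, reaching error $\frac54(1-r)$ takes one test on the clique example and $\Omega(pn)$ tests on the star. So component counts and sizes, even known up to $o(n)$, do not determine the order of the number of tests needed for a given error.

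We also prove three results of independent interest:

- a Hölder inequality for isolation events (Theorem 2.3);
- a regularity theorem for percolation on arbitrary graphs (Theorem 4.1);
- an estimate of the entropy of the states from pairwise correlations alone, accurate to a factor $O(\log(1/p))$ (Theorem 6.1).

### 1.3 Our Methods and Ideas

Fix a set of terminals and consider, for each, the event that it is disconnected from all the others. These events are positively correlated. We show that they nevertheless satisfy the inequality that Finner [11] proved for events with bounded overlap. The proof always reveals an edge at the terminal that currently matters most. Its effect on the other terminals is controlled by a lemma of Kozma and Nitzan [12]. The resulting concentration shows that few tests cannot locate the small healthy pieces inside a defective region, which gives the lower bound.

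For the upper bound, we explore from a node until it is very likely to be attached to a large component. Such a *probe* points to one large component, even in an independent realization of the graph. This step adapts the fluctuation argument of Aizenman, Kesten and Newman [14] and ideas of Gladkov [15, 16].

If too many probes pointed to different components, it would not be very unlikely for all of them to be separated at once. We prove this by combining region growing for multicuts [17] with sequential monotone coupling [18]. The Hölder inequality says that this event is much rarer, so few cells suffice.

## 2 Preliminaries and Notations

We write $\omega$ for the set of open edges, and $\omega\setminus F$ for the configuration with the edges of $F$ closed. For vertex sets, $U\leftrightarrow U'$ means that some component meets both. In particular, intersecting sets are connected. Let $N_W$ be the number of components that meet $W$. Parallel edges are allowed.

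The function $\psi$ is nondecreasing, $\psi(1)=1$, and $x\psi(x)$ is $2$-Lipschitz. Hence
$$x\big(\psi(y)-\psi(q)\big)\le 2(y-q)_+\qquad(0\le x\le y,\ q\ge0).\tag{1}$$
The *gain* of a strategy is $\sum_v\mathbb E[\hat X_v(2X_v-1)]$. Its expected number of errors equals $pn$ minus its gain.

### 2.1 Correlation Inequalities

Harris' inequality says that two decreasing functions of independent edges are nonnegatively correlated. We also use the following case of [12, Lemma 2], which is derived there from [13].

**Lemma 2.1** ([12]). *For a vertex set $T$, a vertex $a\in T$ and a vertex $x$,*
$$\sum_{b\in T\setminus a}\mathbb P(x\leftrightarrow b\mid b\nleftrightarrow T\setminus b)\le \mathbb P(x\leftrightarrow T\setminus a\mid a\nleftrightarrow T\setminus a).$$

**Lemma 2.2.** *Let $\mathcal A$ be the event that some component meets $U$ and $U'$ but not $S$. For every vertex set $U^*$,*
$$\mathbb P(\mathcal A)\,\mathbb P(U^*\nleftrightarrow S)\le\mathbb P(\mathcal A,\ U^*\nleftrightarrow S).$$

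*Proof.* Let $C_S$ be the set of vertices connected to $S$. Then $\mathbb P(\mathcal A\mid C_S)$ is the probability that $U\leftrightarrow U'$ in a fresh percolation on the graph with $C_S$ removed. This is a decreasing function of $\omega$. The event $U^*\nleftrightarrow S$ is decreasing and determined by $C_S$. Apply Harris' inequality. ∎

### 2.2 Concentration Results

Given vertex sets $U_1,\dots,U_m$, call $U_i$ *isolated* if $U_i\nleftrightarrow\bigcup_{j\ne i}U_j$. Let $I_i$ be the indicator of this event.

**Theorem 2.3.** *If the numbers $\lambda_i$ all lie in $[0,\infty)$, or all lie in $[-\frac12,0]$, then*
$$\mathbb E\exp\Big(\frac1{100}\sum_i\lambda_iI_i\Big)\le\prod_i\big(\mathbb E\,e^{\lambda_iI_i}\big)^{1/100}.$$

*Proof.* Contract each $U_i$ to a terminal. Intersecting sets have $I_i=0$ and merge into one terminal, to which we give $\lambda=0$. We thus have a set $T$ of distinct terminals. By replacing each edge with several parallel edges, we may assume that all $r_e\le1/100$. We induct on the number of edges, discarding loops.

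Put $y_b=\mathbb Ee^{\lambda_bI_b}$ and $\beta_b=1-1/y_b$. If no terminal has an incident edge, the indicators are constant and equality holds. Otherwise, among the terminals with an incident edge, choose $a$ with the largest $|\beta_a|$. Choose an edge $e=ax$, and write $r=r_e$.

Superscripts $0$ and $1$ denote conditioning on $e$ being closed and open. These correspond to deleting and contracting $e$. If $x\in T$, the merged terminal again gets $\lambda=0$. Define $u_b$ by $y_b^1=(1-u_b)y_b^0$, so that $y_b=(1-ru_b)y_b^0$. By the induction hypothesis, it suffices to prove
$$1-r+r\prod_b(1-u_b)^{1/100}\le\prod_b(1-ru_b)^{1/100}.\tag{2}$$

We have $u_b=\beta_b^0\varphi_b$, where $\varphi_b=1-\mathbb E^1I_b/\mathbb E^0I_b$. In the graph without $e$,
$$\varphi_a=\mathbb P(x\leftrightarrow T\setminus a\mid I_a=1),\qquad \varphi_b=\mathbb P(x\leftrightarrow b\mid I_b=1)\quad(b\neq a).$$
Lemma 2.1 gives $\sum_{b\ne a}\varphi_b\le\varphi_a$. Terminals without edges have $\varphi_b=0$.

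Since $\mathbb EI_b\le\mathbb E^0I_b\le\mathbb EI_b/0.99$ and $y_b^0\ge e^{-1/2}y_b$, we have $|\beta_b|\le|\beta_b^0|\le2|\beta_b|$. Write $u=u_a$ and $\Sigma=\sum_{b\ne a}u_b$. All the $u_b$ have the same sign and lie in $[-1,1)$, and the choice of $a$ gives $|\Sigma|\le2|u|$.

Use $\ln(1-u)\le-u-u^2/4$ for $a$, and $\ln(1-u_b)\le-u_b$ for the other terminals. The product on the left of (2) is then at most $e^{-z}$, where $z=(u+\Sigma+u^2/4)/100$ and $|z|\le|u|/25$. The logarithm of the left side is therefore at most
$$r(-z+z^2)\le-\frac r{100}\big(u+\Sigma+0.09u^2\big).$$
The logarithm of the right side is at least
$$-\frac1{100}\sum_b(ru_b+r^2u_b^2)\ge-\frac r{100}\big(u+\Sigma+5ru^2\big).$$
Since $5r\le0.05$, (2) follows. ∎

**Corollary 2.4.** *Let $Z=\sum_iw_iI_i$ with $w_i\in[0,1]$.*

*(a) For $|s|\le1/200$, we have $\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le\frac{25}2s^2\sum_iw_i^2$. In particular, $\operatorname{Var}Z\le25\sum_iw_i^2$.*

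*(b) If all $w_i=1$, $\mu>0$ and $z\ge\mu\ge\mathbb EZ$, then $\mathbb P(Z\ge z)\le(e\mu/z)^{z/100}$.*

*(c) For every vertex set $W$, $\operatorname{Var}N_W\le100|W|$.*

*Proof.* For (a), take $\lambda_i=100sw_i$ and apply Hoeffding's lemma to each factor. For (b), take $e^{\lambda_i}=z/\mu$ and apply Markov's inequality.

For (c), in any ordering of $W$, the variable $N_W$ counts the vertices not connected to an earlier one. Averaging over orderings gives $N_W=\sum_j\frac1j\operatorname{avg}_{S\subseteq W,|S|=j}Z_S$, where $Z_S$ counts the isolated terminals of $S$. By (a), the standard deviation of $N_W$ is at most $\sum_{j\le|W|}5/\sqrt j\le10\sqrt{|W|}$. ∎

### 2.3 Classic Group Testing Results

**Lemma 2.5** (binary splitting, cf. [19]). *The states of any $m$ nodes can be found with $O(1+mh(p))$ expected tests.*

*Proof.* Split the nodes into pools of size $\lceil1/p\rceil$, with one possibly smaller. While a pool tests positive, find one defective in it by binary search and remove it. This costs one test per pool and $O(\log(1/p))$ tests per defective. No independence is needed. ∎

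**Lemma 2.6.** *Suppose a strategy uses at most $t$ expected tests, and $\mathbb Ee^{f(\omega,X,\hat x)}\le1$ for every fixed $\hat x$. Then $\mathbb Ef(\omega,X,\hat X)\le t$.*

*Proof.* Given the strategy's random seed, its possible result sequences form a prefix-free code. So the mutual information between $\hat X$ and $(\omega,X)$ is at most $t$. Apply the Donsker–Varadhan inequality. ∎

## 3 A Lower Bound for General Graphs

We prove the first inequality of Theorem 1.1 with $O(\eta)$ in place of $\eta$, which suffices. Let $\eta\le1/15$ and $B=\eta^{-4}$. Consider a strategy with at most $t$ expected tests. We may assume that it makes at most $pn$ errors on average, so that $\mathbb E|\hat X|\le2pn$, where $|\hat X|=\sum_v\hat X_v$.

**Step 1: small defective components cannot be found.** Let $s=nh(p)/(Bt)$ and $L_v=\mathbf 1\{|C_v|\ge s\}$. Fix $\omega$ and $\hat x$. The components smaller than $s$ have independent states, and each contains at most $s$ of the nodes selected by $\hat x$. By convexity of $y\mapsto e^y-1-y$,
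$$\ln\mathbb E\exp\Big(\frac\lambda s\sum_v\hat x_v(1-L_v)(X_v-p)\Big)\le p(e^\lambda-1-\lambda)\frac{|\hat x|}{s}.$$
Take $\lambda=\eta\ln(1/p)$. Then $p(e^\lambda-1-\lambda)/\lambda\le p\lambda e^\lambda/2\le\eta$. Also $st/\lambda\le3pn/(B\eta)$, because $h(p)\le3p\ln(1/p)$. Lemma 2.6 yields
$$\sum_v\mathbb E[\hat X_v(1-L_v)(X_v-p)]\le O(\eta)pn.$$
Let $\alpha_v=\mathbb E[\hat X_vL_vX_v]$, so that $\alpha_v\le p\,\theta_v(Bt/h(p))$. Pointwise,
$$2X_v-1\le2(1-p)L_vX_v-(1-2p)+2(1-L_v)(X_v-p).$$
Therefore
$$\text{gain}\le2(1-p)\sum_v\alpha_v-(1-2p)\,\mathbb E|\hat X|+O(\eta)pn.\tag{3}$$

**Step 2: very small components cannot be avoided.** Let $j=\lceil B^2t/p\rceil+1$ and $S_v=1-(1-|C_v|/n)^{j-1}$. Then
$$L_v\le S_v+1/B,\qquad \mathbb ES_v\le\theta_v(Bj)+1/B.\tag{4}$$
Put $y_v=\theta_v(Bj)+\eta$ and $w_v=\eta/y_v\le1$.

Draw uniform nodes $u_1,\dots,u_j$ independently of everything else, and let $I_l$ indicate that $u_l$ is isolated in this list. Given $\omega$ and $u_l=v$, the mean of $I_l$ is $1-S_v$.

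For a fixed sample and a fixed $\hat x$, apply Corollary 2.4(a) with weights $w_{u_l}\hat x_{u_l}$ and parameter $-\eta^2$. Then apply Lemma 2.6 and average over the sample. This gives
$$\frac{\eta^2j}{n}\sum_vw_v\,\mathbb E[\hat X_v(S_v-\mathbb ES_v)]\le t+25\eta^4jp\le26\eta^4jp.$$
By (4) and $2/B\le\eta$, we get $\sum_vw_v\alpha_v\le\eta\,\mathbb E|\hat X|+26\eta^2pn$. Equivalently,
$$\mathbb E|\hat X|\ge\sum_v\alpha_v/y_v-26\eta pn.$$

Substituting into (3),
$$\text{gain}\le p\sum_v\theta_v(Bt/h(p))\,\psi(y_v)+O(\eta)pn.$$
By (1), replacing $y_v$ with $\theta_v(Bj)$ costs at most $2\eta pn$. Since $Bj\le2B^3t/p$, we conclude that $\mathrm{Err}(t)\ge D(2B^3t)-O(\eta)$. ∎

## 4 Partitioning a General Graph

A *selector* $\Gamma$ is a rule that picks one component of $G_r$. It may use extra randomness, but it does not see the states.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $A_0(\varepsilon)$ with the following property. For every edge-faulty graph and every $k\ge1$, there are at most $A_0k$ disjoint deterministic cells that cover all but $\varepsilon n$ nodes. Each cell has a selector $\Gamma$ such that, for independent uniform nodes $u,v$ of the cell:*

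- *(R1) $\mathbb P(|C_u|\ge n/k,\ u\notin\Gamma)\le\varepsilon$.*
- *(R2) $\mathbb P(u\leftrightarrow v,\ u\notin\Gamma)\le\varepsilon$.*
- *(R3) For any fixed weights $w_x\in[0,1]$, the average $Y$ of $w_x\mathbf 1\{x\in\Gamma\}$ over the cell satisfies $\mathbb E|Y-\mathbb EY|\le\varepsilon$.*

Each cell thus resembles a block of a stochastic block model. It has one dominant component of nearly deterministic density, and its other nodes are scattered.

### 4.1 Separating Many Sets at Once

Let $U_1,\dots,U_m$ be vertex sets. Let $\sigma\in\{0,1,*\}^m$ be a random partial coloring, coupled with $\omega$ so that $U_i\nleftrightarrow U_j$ whenever $\{\sigma_i,\sigma_j\}=\{0,1\}$. Put $d(i,j)=\mathbb P(\{\sigma_i,\sigma_j\}=\{0,1\})$.

The *$\rho$-groups* are the components of the graph on $\{1,\dots,m\}$ that joins $i$ and $j$ when $d(i,j)\le2\rho$. Let $\mathcal S_\rho$ be the event that no two sets from different $\rho$-groups are connected.

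**Lemma 4.2.** *With entropy in nats, $\int_0^\infty-\ln\mathbb P(\mathcal S_\rho)\,d\rho\le H(\sigma)$.*

*Proof.* Write $\mathrm{kl}$ for binary relative entropy. Suppose a configuration is generated edge by edge in an adaptive order, with conditional opening probabilities $r'_e$, and that it lies in an event $\mathcal S$ almost surely. Let $r_e^*=\mathbb P(e\text{ open}\mid\mathcal S,\text{ earlier states})$. The quantity $\ln\mathbb P(\mathcal S\mid\text{states so far})$ ends at $0$, and its expected increment at $e$ is $\mathrm{kl}(r'_e\|r_e)-\mathrm{kl}(r'_e\|r_e^*)$. Hence
$$-\ln\mathbb P(\mathcal S)\le\mathbb E\sum_e\mathrm{kl}(r'_e\|r_e),\quad\text{with equality if }r'=r^*.\tag{5}$$

Let $\mu$ be the law of $\sigma$. For $s$ in its support, let $\mathcal D_s$ be the decreasing event that sets colored oppositely by $s$ are disconnected. Then $\mathbb P(\mathcal D_s)\ge\mu(s)$.

We generate configurations $\omega^s\in\mathcal D_s$ simultaneously from independent uniform variables $\xi_e\in[0,1]$. When $e$ is revealed, let $r_e^s$ be its probability of being open given $\mathcal D_s$ and the earlier states of $\omega^s$. By Harris' inequality, $r_e^s\le r_e$. Open $e$ in $\omega^s$ if $\xi_e\le r_e^s$.

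Give $e$ the length $\mathrm{len}(e)=\mu\{s:\xi_e>r_e^s\}$ if $\xi_e\le r_e$, and infinite length otherwise. A path from $U_i$ to $U_j$ has a closed edge in each $\omega^s$ for which $s$ colors them oppositely. Its length is therefore at least $d(i,j)$.

Reveal the edges in the order of Dijkstra's algorithm from $\bigcup_iU_i$. That is, repeatedly settle a nearest unsettled vertex, possibly at infinite distance, and reveal its remaining edges. Thus the distance $\tau_e$ of the nearer endpoint of $e$ is known before $\xi_e$ is revealed.

For $\rho\ge0$, define $\omega^\rho$ by closing $e$ exactly when $\xi_e>r_e$ or $\tau_e\le\rho<\tau_e+\mathrm{len}(e)$. All sets $U_i$ within distance $\rho$ of a given vertex belong to one $\rho$-group. If an edge of $\omega^\rho$ has an endpoint at distance at most $\rho$, then both its endpoints are within $\rho$ of a common $U_i$. The group is thus constant along open paths that start in some $U_i$, so $\omega^\rho\in\mathcal S_\rho$.

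Given the past, $e$ is open in $\omega^\rho$ with some probability $r_e^\rho$. For $0\le\rho-\tau_e<1$, this is the $(\rho-\tau_e)$-quantile of $r_e^s$ under $\mu$. For all other $\rho$ it is $r_e$. Consequently
$$\int_0^\infty\mathrm{kl}(r_e^\rho\|r_e)\,d\rho\le\sum_s\mu(s)\,\mathrm{kl}(r_e^s\|r_e).$$
Sum over $e$, take expectations and use (5) on both sides. The integral in the lemma is at most $-\sum_s\mu(s)\ln\mathbb P(\mathcal D_s)\le H(\sigma)$. ∎

### 4.2 Probes

Fix $\delta\in(0,1/4)$ and nonempty sets $W\subseteq W'\subseteq V$, with $W=\{w_1,w_2,\dots\}$. Attach to each node $v$ a new vertex $z_v$ by an edge of probability $1/2$. Then subdivide every edge, preserving its overall opening probability, until each edge is closed with probability at most $\delta/2$. Connections among the original nodes keep their law. Component sizes still count only original nodes.

Let $\omega^0$ and $\omega$ be independent configurations on this graph. The *probe* of $v$ explores the component of $z_v$ in $\omega^0$. It reveals, one at a time and by a fixed rule, edges that touch the vertices reached so far. Let $Q$ be the conditional probability of $z_v\nleftrightarrow W'$ given what this probe has revealed. The probe stops and is *live* as soon as $Q\le\delta$. It is *dead* if it exhausts the component first, in which case $z_v\nleftrightarrow W'$.

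Let $E_v$ be the set of revealed edges and $U_v$ the set of reached vertices. Given any collection of probes, the unrevealed edges of $\omega^0$ keep their product law. Initially $Q\ge1/2$, and one step lowers $Q$ by at most $\delta/2$. Hence, for every outcome of the probe,
$$\mathbb P(U_v\nleftrightarrow W'\text{ in }\omega\setminus E_v\mid\text{probe})\ge\delta/2.\tag{6}$$

Let $\omega^v$ agree with $\omega^0$ on $E_v$ and with $\omega$ elsewhere. Jointly with the probe, it has the law of $\omega^0$. Let $\Gamma_v$ be the $\omega$-component of the first vertex of $W$ that is connected to $z_v$ in $\omega^v$, or of $w_1$ if there is none. For a fixed probe, $\Gamma_v$ is a selector for $\omega$.

Call a live probe *clean* if:

- (C1) $\omega$ and $\omega^v$ induce the same partition of $W$;
- (C2) $z_v\leftrightarrow W$ in $\omega^v$;
- (C3) every component of $\omega\setminus E_v$ that meets $U_v$ and $W'$ also meets $W$;
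- (C4) if $z_v\leftrightarrow W$ in $\omega$, then $z_v\in\Gamma_v$.

Call the probes of $u$ and $v$ *linked* if some component of $\omega\setminus(E_u\cup E_v)$ meets $U_u$ and $U_v$ but not $W'$. Finally, put
$$b_v=\mathbb P(v\leftrightarrow W',\,v\nleftrightarrow W),\qquad c_v=\operatorname{Cov}(\mathbf 1\{v\nleftrightarrow W'\},N_W).$$
By Harris' inequality, $c_v\ge0$.

**Lemma 4.3.**

*(a) The probe of $v$ is live but not clean with probability at most $\delta+4(b_v+c_v)/\delta$.*

*(b) The probes of $u$ and $v$ are linked with probability at most $4\delta^{-2}\,\mathbb P(z_u\leftrightarrow z_v,\ z_u\nleftrightarrow W')$.*

*(c) If both are clean, they are not linked, and $U_u\leftrightarrow U_v$ in $\omega\setminus(E_u\cup E_v)$, then $\Gamma_u=\Gamma_v$.*

*Proof.* (a) Let
$$\beta=\mathbb E[N_W(\omega\setminus E_v)-N_W(\omega)]=\mathbb E[N_W(\omega\setminus E_v)-N_W(\omega^v)].$$
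Both differences are nonnegative. Let $\mathcal D$ be the event that $z_v\nleftrightarrow W'$ in $\omega^0$. Let $F\supseteq E_v$ be the set of edges touching the $\omega^0$-component of $z_v$. Given that component, and on $\mathcal D$, the variables $N_W(\omega^0)$ and $N_W(\omega\setminus F)$ have the same law. Since $\mathbb P(\mathcal D\mid\text{probe})\ge\delta/2$,
$$\frac\delta2\beta\le\mathbb E\big[\mathbf 1_{\mathcal D}\,(N_W(\omega\setminus F)-N_W(\omega))\big]=\operatorname{Cov}(\mathbf 1_{\mathcal D},N_W(\omega^0))=\frac{c_v}2.$$
So $\beta\le c_v/\delta$.

The partition of $W$ under $\omega\setminus E_v$ refines those under $\omega$ and $\omega^v$. Hence (C1) fails with probability at most $2\beta$. The probe is live and (C2) fails with probability at most $\delta+b_v$. For (C3), condition on the probe and apply Lemma 2.2 off $E_v$, with $U=U^*=U_v$, $U'=W'$ and $S=W$. By (6), (C3) fails with probability at most $2b_v/\delta$.

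For (C4), let $\chi_j=\mathbf 1\{w_j\nleftrightarrow\{w_1,\dots,w_{j-1}\}\}$. These indicators are decreasing and sum to $N_W$. Comparing both configurations with $\omega\setminus E_v$ gives
$$\sum_j\mathbb P(\chi_j(\omega)\ne\chi_j(\omega^v))\le2\beta.\tag{7}$$

Fix $j\ge2$, identify $w_1,\dots,w_{j-1}$ to one vertex $a$, and consider the induced partition of $\{z_v,a,w_j\}$. For two such partitions, define
$$\Phi=\begin{cases}1&\text{if they are different two-block partitions},\\-1&\text{if one has one block and the other has three},\\0&\text{otherwise.}\end{cases}$$
This is the function underlying the strong FKG inequality of [15]. We use it along an exploration, as in [16].

Suppose opening an edge changes the first partition from $\pi_0$ to $\pi_1$ and the second from $\pi_0'$ to $\pi_1'$. Each change merges at most two blocks, and
$$\Phi(\pi_1,\pi_1')+\Phi(\pi_0,\pi_0')-\Phi(\pi_1,\pi_0')-\Phi(\pi_0,\pi_1')\ge0.\tag{8}$$
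Indeed, the expression vanishes if either partition is unchanged. Otherwise each change involves one two-block partition. The expression is the indicator that these two differ if $\pi_0,\pi_0'$ have equally many blocks, and the indicator that they agree if not.

Let $\omega_s$ be $\omega$ overwritten by the first $s$ steps of the probe. Condition on these steps and on $\omega$ outside the next edge $e$. This edge has a common state in the pair $(\omega_s,\omega)$ and independent states in $(\omega_{s+1},\omega)$. So the step lowers the conditional mean of $\Phi$ by $r_e(1-r_e)$ times the expression in (8). Therefore $\mathbb E\Phi(\omega^v,\omega)\le\mathbb E\Phi(\omega,\omega)=0$, and
$$\mathbb P(\Phi=1)\le\mathbb P(\Phi=-1)\le\mathbb P(\chi_j(\omega)\ne\chi_j(\omega^v)).$$

If (C1) and (C2) hold but (C4) fails, then $z_v$ joins different blocks of $W$ in the two configurations. Let $w_j$ be the later of the first elements of those blocks. For this $j$ we have $\Phi=1$. By (7), the total probability is at most $2\beta$. Adding the four bounds proves (a).

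(b) Condition on both probes and apply Lemma 2.2 off $E_u\cup E_v$, with $U=U_u$, $U'=U_v$, $S=W'$ and $U^*=U_u\cup U_v$. By (6) and Harris' inequality, $\mathbb P(U^*\nleftrightarrow W')\ge\delta^2/4$. If this event and a link both occur, then restoring the probed edges gives a configuration with $z_u\leftrightarrow z_v$ and $z_u\nleftrightarrow W'$. The restored configuration has the law of $\omega^0$.

(c) The component joining $U_u$ and $U_v$ meets $W'$, since there is no link. By (C3), the component of $\omega\setminus E_u$ containing it meets $W$. By (C1), that component lies in $\Gamma_u$. The same argument applies to $v$, so $\Gamma_u$ and $\Gamma_v$ intersect. ∎

### 4.3 Proof of Theorem 4.1

It suffices to prove the theorem with $O(\varepsilon^{1/3})$ in place of $\varepsilon$, for small $\varepsilon$. We choose $\delta$ small in terms of $\varepsilon$, and then $\gamma$ small in terms of both, with $1/\gamma$ an integer. Constants in $O_\delta(\cdot)$ are polynomial in $1/\delta$ and $1/\varepsilon$.

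Put $A_0=2\gamma^{-1-3/\gamma}$. If $n\le A_0k$, use singleton cells with $\Gamma=C_v$. Assume from now on that $n>A_0k$.

**Step 1: choosing a scale.** Let $W_j$ be the set of the first $j$ terms of an i.i.d. uniform sequence of nodes. Let $u,v$ be further independent uniform nodes. The probability $\mathbb P(u\nleftrightarrow W_j)$ is nonincreasing in $j$. So for some $K=\lceil k\rceil\gamma^{-1-3i}$ with $0\le i<1/\gamma$, it drops by at most $\gamma$ between $K$ and $K'=K/\gamma^3$. Set
$$W=W_K,\qquad W'=W_{K'},\qquad m=K/\gamma,\qquad M=K/\gamma^2.$$
Note that $M\le K'\le A_0k<n$. We claim that $W,W'$ can be fixed so that
$$\mathbb P(|C_u|\ge n/k,\,u\nleftrightarrow W)+\mathbb Eb_u+M\,\mathbb P(u\leftrightarrow v,\,u\nleftrightarrow W')+\mathbb Ec_u\le4\gamma.\tag{9}$$

Average over the sequence. The first term is at most $e^{-K/k}\le\gamma$. The second is at most $\gamma$ by the choice of $K$. The third is at most $M\max_{x\in[0,1]}x(1-x)^{K'}\le\gamma$.

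For the fourth, append $u$ to the first $K'$ terms. Let $Z'$ count the isolated entries among the last $j=K'-K+1$ entries of this list. By exchangeability and Corollary 2.4, the term has average
$$\frac1j\,\mathbb E\operatorname{Cov}(Z',N_W\mid\text{list})\le50\sqrt{K/j}\le\gamma.$$
This proves the claim. All four terms in (9) are nonnegative.

**Step 2: forming the cells.** Work on the enlarged graph of Section 4.2, and consider only selectors that pick a component meeting $W$. Say that $\Gamma$ *serves* $v$ if
$$\mathbb P(v\leftrightarrow W,\ v\notin\Gamma)\le\varepsilon.$$
While some selector serves at least $n/M$ unassigned nodes, make those nodes a cell. This creates at most $M$ cells. Let $R$ be the set of remaining nodes. Every selector serves fewer than $n/M$ of them.

**Step 3: few nodes remain.** Suppose that $|R|\ge\varepsilon n$. Draw $u_1,\dots,u_m$ independently and uniformly from $R$, and run their probes in $\omega^0$. Index the associated objects by $1,\dots,m$. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on the sample and the probes.

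Nodes with $\mathbb P(v\leftrightarrow W)\le\varepsilon$ are served by every selector, so they form at most half of $R$. Each probe is therefore live with probability at least $\varepsilon/4$. Hence, with probability at least $\varepsilon/8$, at least $\varepsilon m/8$ probes are live.

Let $\Lambda_i$ be the number of other probes linked to probe $i$. Let $\mathcal J$ consist of the live indices $i$ for which one of the following holds:

- $\mathbb P'(i\text{ is not clean})+\mathbb E'\Lambda_i>\varepsilon/16$;
- for some $j\ne i$, either $u_j=u_i$ or $\Gamma_i$ serves $u_j$.

Let $\mathcal I$ consist of the other live indices.

By Lemma 4.3, (9) and $n\ge K'$, we have $\mathbb E\Lambda_i=O_\delta(\gamma)$, and probe $i$ is live but not clean with probability at most $\delta+O_\delta(\gamma)$. Since $u_j$ is independent of probe $i$, the second condition has probability at most $2m/(\varepsilon M)=2\gamma/\varepsilon$. Thus $\mathbb E|\mathcal J|\le33\delta m/\varepsilon$ when $\gamma$ is small enough.

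Put $\omega^-=\omega\setminus\bigcup_iE_i$. Let $Z$ count the live sets $U_i$ that are isolated from the other live sets in $\omega^-$. To bound $\mathbb EZ$, we may replace $\omega$ by $\omega^0$, because they have the same conditional law off the probed edges.

Suppose the starting vertex of probe $i$ shares a component of $\omega^0$ with $W$ and with the starting vertex of another probe. All probes starting in that component are live. A shortest open path from $U_i$ to the union of the other live sets uses no probed edge, since an open probed edge has both endpoints in a single set $U_l$. So $U_i$ is not isolated.

It follows that $Z$ is at most $|W|$ plus the number of live probes whose starting vertex is not connected to $W$. Hence $\mathbb EZ\le(\delta+O_\delta(\gamma))m\le2\delta m$.

Combining these estimates, the variable
$$\Upsilon=|\mathcal J|+\frac4\delta\sum_i\mathbb E'\Lambda_i+\mathbb E'Z$$
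has mean at most $36\delta m/\varepsilon$. We can therefore fix a sample and probes with at least $\varepsilon m/8$ live probes and $\Upsilon\le\delta'm$, where $\delta'=300\delta/\varepsilon^2$. We may assume $\delta'\le\varepsilon/16$. Corollary 2.4(b) gives
$$\mathbb P'(Z\ge\varepsilon m/16)\le(16e\delta'/\varepsilon)^{\varepsilon m/1600}.\tag{10}$$

We now bound the same probability from below. Color the components of $\omega$ by fair coins. For $i\in\mathcal I$, let $\sigma_i$ be the color of $\Gamma_i$ if $i$ is clean and $\Lambda_i=0$, and let $\sigma_i=*$ otherwise. By Lemma 4.3(c), oppositely colored sets are disconnected in $\omega^-$.

For distinct $i,j\in\mathcal I$, the event $\{u_j\leftrightarrow W,\ u_j\notin\Gamma_i\}$ has probability greater than $\varepsilon$. Since $u_j\ne u_i$, it does not depend on the pendant path at $u_j$. So with probability greater than $\varepsilon/2$, the vertex $z_{u_j}$ is connected to $W$ and lies outside $\Gamma_i$.

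The probability that $\sigma_i=*$ or $\sigma_j=*$ is at most $\varepsilon/8$. By (C4), with probability at least $\varepsilon/4$ both are colored and $\Gamma_i\ne\Gamma_j$. Hence $d(i,j)\ge\varepsilon/8$. By Lemma 4.2 and $H(\sigma)\le m\ln3$, the sets $(U_i)_{i\in\mathcal I}$ are pairwise disconnected in $\omega^-$ with probability at least $e^{-18m/\varepsilon}$.

For $j\in\mathcal J$, let $\mathcal B_j$ be the event that $U_j$ is connected in $\omega^-$ to at most $(4/\delta)\mathbb E'\Lambda_j$ other live sets. On the event in (6), every set connected to $U_j$ in $\omega^-$ is linked to it. Markov's inequality then gives $\mathbb P'(\mathcal B_j)\ge\delta/2-\delta/4=\delta/4$.

All these events are decreasing. If the sets in $\mathcal I$ are pairwise disconnected and every $\mathcal B_j$ occurs, then $Z\ge\varepsilon m/8-\Upsilon\ge\varepsilon m/16$. By Harris' inequality,
$$\mathbb P'(Z\ge\varepsilon m/16)\ge e^{-18m/\varepsilon}(\delta/4)^{\delta'm}.\tag{11}$$
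Take $m$-th roots in (10) and (11) and let $\delta\to0$. The first bound tends to $0$ and the second to $e^{-18/\varepsilon}$. A suitable $\delta=\exp(-O(\varepsilon^{-2}))$ gives a contradiction, so $|R|<\varepsilon n$.

**Step 4: properties of the cells.** For independent uniform $u,v$ in a cell, consider
$$\mathbb P(|C_u|\ge n/k,\,u\nleftrightarrow W)+\mathbb P(u\leftrightarrow v,\,u\nleftrightarrow W).$$
Every cell has at least $n/M$ nodes. So by (9), the sum of these quantities, weighted by cell size, is at most $4\gamma n$. Discard the cells where the quantity exceeds $\varepsilon$. This loses at most $\varepsilon n$ nodes, and the remaining cells satisfy (R1) and (R2) with $2\varepsilon$.

For (R3), let $Y'$ be the cell average of $w_x\mathbf 1\{x\nleftrightarrow W\}$. Sample $\ell=\lceil\varepsilon^{-2/3}\rceil$ independent uniform nodes of the cell. Let $Y''$ be the sample average of their weighted isolation indicators, in the list consisting of these nodes and the set $W$.

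Then $\mathbb E|Y'-Y''|\le\ell^{-1/2}+\ell\varepsilon$. Given the sample, $Y''$ has standard deviation at most $5\ell^{-1/2}$. Since $Y'$ is independent of the sample,
$$\mathbb E|Y'-\mathbb EY'|\le2(\ell^{-1/2}+\ell\varepsilon)+5\ell^{-1/2}=O(\varepsilon^{1/3}).$$
Finally, $\mathbf 1\{x\in\Gamma\}$ differs from $\mathbf 1\{x\leftrightarrow W\}$ with probability at most $\varepsilon$. This gives (R3). ∎

## 5 An Upper Bound for General Graphs

We prove the second inequality of Theorem 1.1, again with $O(\eta)$ in place of $\eta$. Let $\ell=\lceil\eta^{-4}\rceil$ and $\varepsilon=\eta^2/\ell^2$. Apply Theorem 4.1 with $k_1=t/h(p)$ to obtain *coarse* cells, and with $k_2=t/p\ge k_1$ to obtain *fine* cells. For $v$ in a fine cell with selector $\Gamma$, put $q_v=\mathbb P(v\in\Gamma)$.

The strategy is as follows. All samples are independent and uniform.

1. Sample a panel of $\lceil1/\varepsilon\rceil$ nodes from each coarse cell. Find the states of all sampled nodes by one application of Lemma 2.5. *Flag* every node whose coarse panel contains a defective.
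2. In each fine cell where the average of $q_v$ is at least $\eta$, sample a panel of $\ell$ nodes. If one of them is flagged, test them all individually.
3. If the defective fraction of a tested fine panel exceeds $p+\eta/8$, declare defective those nodes of its cell with $\psi(q_v)>0$. Declare all other nodes healthy.

**Number of tests.** The first step costs $O_\eta(1+k_1h(p))=O_\eta(t)$ expected tests. A fine panel is tested with probability at most $\ell\lceil1/\varepsilon\rceil p$. So the second step costs $O_\eta(k_2p)=O_\eta(t)$.

**Large components are noticed.** Call a component *large* if it has at least $n/k_1$ nodes. Call $u$ *missed* if $C_u$ is large and contains no member of the coarse panel of $u$. This includes the case where $u$ has no coarse cell.

If a selector occupies a fraction $x$ of its coarse cell, then a random node of the cell lies in it while the panel avoids it with probability $x(1-x)^{\lceil1/\varepsilon\rceil}\le\varepsilon$. With (R1), the expected number of missed nodes is therefore at most $3\varepsilon n$.

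**A fine panel reads the state of its selector.** Fix a fine cell $P$ that receives a panel, and let $\xi$ be the state of its selector $\Gamma$. Let $\mathcal G$ be the event that at least $\eta\ell/2$ panel members lie in $\Gamma$ and the others lie in distinct components. By (R3), Chebyshev's inequality and (R2),
$$\mathbb P(\mathcal G^c)\le4\varepsilon/\eta+4/(\eta^2\ell)+\ell^2\varepsilon=O(\eta^2).$$

Let $Y$ indicate that the panel's defective fraction exceeds $p+\eta/8$, whether or not the panel is tested. Condition on $G_r$, $\Gamma$ and the panel.

On $\mathcal G$, the fraction has mean at most $p$ given $\xi=0$, and at least $p+\eta/4$ given $\xi=1$. In both cases its variance is at most $p/\ell$. So $Y\neq\xi$ with probability at most $64p/(\eta^2\ell)$. Off $\mathcal G$, Markov's inequality bounds this probability by $p+8p/\eta$. Altogether,
$$\mathbb P(Y\ne\xi)=O(\eta p).\tag{12}$$

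**Gain of the cell.** Let $F$ indicate that some panel member is flagged. The cell contributes $\mathbb E[FYS]$ to the gain, where $S$ is the sum of $2X_v-1$ over the nodes $v\in P$ with $\psi(q_v)>0$. Put $s=\sum_{v\in P}q_v\psi(q_v)\ge0$.

Given $G_r$, $\Gamma$ and $\xi=1$, the mean of $2X_v-1$ is $2(1-p)\mathbf 1\{v\in\Gamma\}-(1-2p)$. By (R3), the conditional mean of $S$ is within $2\varepsilon|P|$ of $s$ on average. By (R2), its conditional variance is at most $\varepsilon|P|^2$ on average. Hence $\mathbb E[\xi|S-s|]=O(\eta p|P|)$. With (12),
$$\mathbb E[FYS]\ge s\,\mathbb E[F\xi]-O(\eta p|P|).$$

We have $F=1$ whenever $\Gamma$ is large and defective, $\mathcal G$ holds, and no panel member is missed. Let $\nu_P$ be the probability that a uniform node of $P$ is missed. The state $\xi$ is independent of the edges, the selector and the panels, so
$$\mathbb E[F\xi]\ge p\big(\mathbb P(\Gamma\text{ large})-\ell\nu_P-O(\eta^2)\big).$$
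On the other hand, (R1) and (R3) give
$$\sum_{v\in P}\theta_v(k_1)\psi(q_v)\le\mathbb E\Big[\mathbf 1\{\Gamma\text{ large}\}\sum_{v\in P\cap\Gamma}\psi(q_v)\Big]+\varepsilon|P|\le s\,\mathbb P(\Gamma\text{ large})+2\varepsilon|P|.$$
By (R1), $\sum_{v\in P}(\theta_v(k_2)-q_v)_+\le\varepsilon|P|$. So (1) lets us replace $\psi(q_v)$ on the left by $\psi(\theta_v(k_2))$ at a cost of $2\varepsilon|P|$. The gain of the cell is thus at least
$$p\sum_{v\in P}\theta_v(k_1)\psi(\theta_v(k_2))-\big(O(\eta)+\ell\nu_P\big)p|P|.$$

The same bound holds for a cell without a panel. Its gain is zero, and (R1) gives $\sum_{v\in P}\theta_v(k_1)\le(\eta+\varepsilon)|P|$.

Now sum over the fine cells. We have $\sum_P\nu_P|P|\le3\varepsilon n$, and at most $\varepsilon n$ nodes are uncovered. The total gain is at least $pn(1-D(t)-O(\eta))$. This completes the proof of Theorem 1.1. ∎

## 6 Consequences

### 6.1 The Price of Not Knowing the Realized Graph

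*Proof of Corollary 1.2.* (a) For $t\ge A$, Theorem 1.1 gives $D(At)-\eta\le\mathrm{Err}(t)\le D(t/A)+\eta$. Since $D$ is monotone and lies in $[0,1]$, the differences $D(2^j/A)-D(2^{j+1}A)$ sum to $O(\log 2A)$ over all $j$ with $2^j\ge A$. Only $O(\eta^{-1}\log 2A)$ of them exceed $\eta$.

(b) Knowing $G_r$, pick one node from each component of size at least $nh(p)/t$. There are at most $t/h(p)$ such components. Lemma 2.5 finds their states with $O(t)$ expected tests, and declaring the rest healthy gives error $D^*(t)$.

For the lower bound, Step 1 of Section 3 remains valid with Lemma 2.6 applied conditionally on $\omega$. Since $\mathbb E|\hat X|\ge\sum_v\alpha_v$, inequality (3) bounds the gain by $\sum_v\alpha_v+O(\eta)pn$, as required.

Finally, for $0\le x\le y\le1$ we have $x\ge x\psi(y)\ge1-2(1-p)(1-x)$. This gives $D^*\le D\le2(1-p)D^*$.

(c) For a leaf, $\theta_v(k)=r+o(1)$ uniformly in $2\le k<n$, and $\theta_v(k)=1$ for $k\ge n$. Substitute these values into $D$, apply Theorem 1.1, and let $\eta\to0$. ∎

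### 6.2 An Entropy Bound from Pairwise Correlations

The entropy $H(X_T)$ is a lower bound on the expected number of tests needed to recover the states of a node set $T$ with no error. Counting components gives only $H(X_T)\ge h(p)\,\mathbb EN_T$. Our tools show that a tree code of Chow–Liu type [20] captures the entropy up to a factor $O(\log(1/p))$. Let
$$H_{\rm tree}=h(p)+\min_\tau\sum_{uv\in\tau}h\big(\mathbb P(X_u\ne X_v)\big),$$
where $\tau$ ranges over all trees with vertex set $T$.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for every edge-faulty graph, every $p\le1/2$ and every nonempty $T\subseteq V$,*
$$H(X_T)\le H_{\rm tree}\le C\ln(1/p)\,H(X_T).$$

*Proof.* The first inequality is the chain rule. For the second, write $H=H(X_T)$ and $N=\mathbb EN_T$. Let $d_1\ge\dots\ge d_{|T|-1}$ be the edge lengths of a minimum spanning tree for $d(u,v)=\mathbb P(X_u\ne X_v)\le1/2$, and put $d_{|T|}=0$.

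Apply Lemma 4.2 with $\sigma=X_T$. For $d_{j+1}\le2\rho<d_j$ there are $j+1$ groups. Choose one node from each of $j$ of them. On $\mathcal S_\rho$ these nodes are all isolated from one another, while the expected number of isolated ones is at most $N$. Corollary 2.4(b) and summation by parts give
$$200H\ge\sum_j(d_j-d_{j+1})\,j\ln_+\frac j{eN}\ge\sum_jd_j\ln_+\frac j{eN}.$$

Since $h(d_j)\le2h(p)$, the indices $j\le8N$ contribute $O(Nh(p))=O(H)$ to $H_{\rm tree}$. For $j>8N$, use $h(d)=O(d\ln(1/y)+y)$ with $y=pN^2/j^2$. Here $\ln(1/y)=O(\ln(1/p)\ln(j/eN))$, and the values of $y$ sum to at most $pN\le H$. The theorem follows. ∎

## 7 Conclusion

We determined the optimal average error of adaptive group testing on every edge-faulty graph with $p\le 1/2$, up to an additive $\eta pn$ and a factor $A(\eta)$ in the expected number of tests. The answer depends on each node's own component-size distribution. It can exceed the error of a strategy that knows the realized graph by the factor $2(1-p)$, and to this precision by no more.

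Several questions remain. Our $A(\eta)$ is polynomial in $1/\eta$ for the lower bound, but doubly exponential in a power of $1/\eta$ for the upper bound. The theorem therefore says little when the permitted error is far below $pn$. We prove that the cells exist but give no efficient way to compute them. We also do not treat non-adaptive designs, or a hard limit on the number of tests.
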